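# Posterior Consistency for Multiview Graph Fusion from a Single Spectral Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guha, Rodriguez-Acosta and Dinov recently introduced a hierarchical Bayesian model for regressing a multiview graph on covariates. Their main theorem asserts posterior consistency in Hellinger distance, and their argument goes through a sieve, its metric entropy and the tails of the prior. We give a short proof that needs none of these. One test, based on the operator norm of a matrix of bounded residuals, separates the truth from all distant low-rank alternatives. The proof needs no growth condition on the link functions and covers the inverse Wishart hyperprior. We also show that the theorem as printed is false, because it omits an upper bound on the hyperparameters. We prove it under a bound that is both necessary and sufficient. Their second theorem, on the number of selected nodes, follows from a separate short argument with no added hypothesis.

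*Keywords:* Graph-valued response, Posterior consistency, Low-rank coefficients, Operator norm, Spike-and-slab prior

## 1 Introduction

A multiview graph consists of several graphs on the same nodes. Guha, Rodriguez-Acosta and Dinov [1] model each view by a generalized linear model (GLM) with a low-rank coefficient matrix, and connect the views through a spike-and-slab prior on the nodes. Their Theorem 3.1 states that the posterior concentrates around the true density while the number of nodes and the rank grow with the sample size. This article gives a simpler proof and determines the hyperparameters for which the result holds.

**Existing literature on posterior consistency.** Following Schwartz [2], consistency is usually deduced from a test and a lower bound on prior mass. The test is commonly obtained by truncating the model to a sieve and covering the sieve with Hellinger balls [3]. Jiang [4] developed this approach for high-dimensional GLMs. The argument in [1], the only earlier one we know for this theorem, verifies Jiang's three conditions with the help of three lemmas. It computes throughout with a standard normal slab, although the model has a random slab covariance.

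Other work avoids parts of this machinery. Giné and Nickl [5] replace entropy bounds by concentration inequalities for linear estimators, and their approach is the closest in spirit to ours. Bariletto and Walker [6] remove prior tail conditions for Gaussian mixtures. Bounding noise in low-rank directions by an operator norm is standard in frequentist estimation; see [7] for network GLMs. Plan and Vershynin [8] use a linear statistic to handle nonlinear links.

We borrow four further devices:

- the random bipartition used in decoupling inequalities [9];
- Barron's use of Jensen's inequality for the marginal likelihood [10];
- the truncation of an $\ell_1$-bounded truth to a few coordinates, as in [4];
- for the second theorem, the splitting of the likelihood at the true support, following Castillo and van der Vaart [11].

**Outline of the proposed approach.** We replace each edge weight $y$ by $\tanh y$ and add the signed residuals over subjects. The mean of $\tanh y$ is monotone in the linear predictor. Under any alternative, however large, the summed residuals therefore drift in the direction of that alternative. This direction has low rank apart from its diagonal, so the drift shows in the operator norm. Hoeffding's inequality bounds both errors of the resulting test. The prior mass bound involves only a bounded number of nodes.

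**Novelty of the proposed approach.** **(1) One explicit test.** We neither truncate nor cover the model, and the only net is the textbook net of a Euclidean sphere. The test uses nothing about the prior except the rank of its draws. **(2) Fewer assumptions.** Assumptions (E) and (F) of [1] are not needed for consistency. **(3) A necessary correction.** The assumptions of [1] allow a prior so strongly concentrated at zero that the data cannot overcome it. We identify the exact condition that excludes this.

Section 2 recalls the model and prior, Section 3 states the results, and Section 4 concludes. Appendix A proves the two theorems. Appendix B shows that the correction cannot be avoided.

## 2 Predictor-Dependent Model for Multiview Graphs

### 2.1 Notations

There are $n$ subjects, a fixed number $M$ of views, and $K=K_n\ge2$ nodes. The fitted rank is $R=R_n\ge1$, and we put $d=MR$. An edge is a triple $e=(m,k,l)$ with $1\le m\le M$ and $1\le k<l\le K$. Subject $i$ has a scalar covariate $x_i$ and edge weights $y_{i,e}$.

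The Euclidean, Frobenius and operator norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$. The entrywise inner product of vectors or matrices is $\langle\cdot,\cdot\rangle$.

### 2.2 Model Development

We work in the setting of [1, Section 3]. Given the covariates and the coefficient vector $\gamma=(\gamma_e)$, the edge weights are independent. The weight $y_{i,e}$ has density $p_m(\cdot\mid x_i\gamma_e)$, where

$$p_m(y\mid w)=\exp\{a_m(w)y+b_m(w)+c_m(y)\},\qquad w\in\mathbb R,$$

is a nondegenerate probability density with respect to a fixed dominating measure. The functions $a_m,b_m$ are continuously differentiable, and $a_m'$ never vanishes. The coefficients have the form

$$\gamma_{(m,k,l)}=\sum_{r=1}^R\lambda_m^{(r)}\beta_{m,k}^{(r)}\beta_{m,l}^{(r)},\qquad \lambda_m^{(r)}\in\{0,1,-1\}.\tag{1}$$

### 2.3 Joint Prior on Coefficients

Let $\beta_k\in\mathbb R^d$ collect the latent variables of node $k$. Under the prior $\Pi$, the nodes are independent given $(\eta,J)$, with

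$$\beta_k\mid\xi_k,J\sim\xi_kN(0,J)+(1-\xi_k)\delta_0,\qquad \xi_k\mid\eta\sim{\rm Ber}(\eta).$$

The hyperpriors are independent: $\eta\sim{\rm Beta}(1,b_\eta)$ with $b_\eta\ge1$, and $J\sim IW(\nu,I)$. Independently of these and of one another, the $\lambda_m^{(r)}$ take the values $0,1,-1$ with ${\rm Dirichlet}(r^\omega,1,1)$ probabilities, for a fixed $\omega>1$.

Both $b_\eta$ and $\nu$ may depend on $n$. The inverse Wishart law is proper when $\nu-d+1>0$. We take $\nu-d+1\ge\nu_0$ for a constant $\nu_0>0$, which is automatic for a proper prior with fixed or integer-valued $\nu$. We also allow the choice $J=I$ used in the proofs of [1]. In that case $\nu$ should be read as $1$ below.

Let $\zeta=\{k:\beta_k\ne0\}$ be the set of selected nodes. By a beta integral, the prior probability $q_j$ that $\zeta$ equals a given set of size $j$ satisfies

$$q_0=\frac{b_\eta}{K+b_\eta},\qquad \frac{q_{j+1}}{q_j}=\frac{j+1}{K+b_\eta-j-1}\quad(0\le j<K).\tag{2}$$

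## 3 Posterior Convergence Properties of the Model

### 3.1 Notations

We condition on the covariates. The bounds in both theorems are uniform over their admissible values, so they also hold for random covariates. Write $P_\gamma,E_\gamma$ for probability and expectation for the data $Y$ under $\gamma$, and $P_*,E_*$ under the true coefficient $\gamma^*$. With $f(\cdot\mid x,\gamma)$ the density of one subject's edge weights, the integrated Hellinger distance is given by

$$h^2(\gamma,\gamma^*)=\frac1n\sum_{i=1}^n\int\Big(\sqrt{f(\cdot\mid x_i,\gamma)}-\sqrt{f(\cdot\mid x_i,\gamma^*)}\Big)^2.$$

### 3.2 Assumptions and Main Result

Assumptions (A)–(G) are those of [1], with the same letters. Assumption (H) is the correction.

**(A) Dimension:** $RK=o(n/\log n)$.

**(B) Low-rank truth:** $\gamma^*_{(m,k,l)}=\langle\beta^*_{m,k},\beta^*_{m,l}\rangle$ for vectors $\beta^*_{m,k}\in\mathbb R^{R_m^*}$.

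**(C) Fitted rank:** $R\ge R_m^*$ for every $m$.

**(D) Size of the truth:** $\sum_{m,k}\|\beta^*_{m,k}\|\le C_\beta$ for a constant $C_\beta>0$.

**(E) Growth of the links:** $1+\theta\max_m\{\sup_{|w|\le\theta}|a_m'(w)|\sup_{|w|\le\theta}|b_m'(w)/a_m'(w)|\}=O(\theta)$ as $\theta\to\infty$.

**(F) Sparsity penalty:** $b_\eta s_n/(Kn)\to\infty$, where $s_n$ is the number of nodes $k$ with $\beta^*_{m,k}\neq0$ for some $m$.

**(G) Bounded covariate:** $|x_i|\le a_0$ for a constant $a_0>0$.

**(H) Growth of the hyperparameters:** $\log b_\eta+\nu=o(n)$.

**Remark:** If $\nu$ is fixed or $J=I$, then (H) says only that $b_\eta$ grows subexponentially. For example, when $s_n\ge1$, the choice $b_\eta=n^2$, $\nu=d+2$ satisfies both (F) and (H) under (A).

**Theorem 3.1.** *Under (A)–(D), (G) and (H), for every $\epsilon>0$,*

$$E_*\,\Pi\big(h(\gamma,\gamma^*)\ge\epsilon\mid Y\big)\longrightarrow0.$$

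This is the conclusion of [1, Theorem 3.1]. Since (E) is not required, it covers any combination of Gaussian, logit, probit and Poisson views. The next result shows that (H) cannot be weakened.

**Proposition 3.2.** *Suppose that (A) holds, (H) fails, and $x_i=1$ for all $i$. Then the conclusion of Theorem 3.1 fails for a truth that satisfies (B)–(D) with $s_n=2$.*

With logit links and $b_\eta=2^n$, this example satisfies all of (A)–(G). The statement in [1] is therefore false without a further condition. The dependence on $b_\eta$ is lost in the second lemma of its Appendix A. There $\prod_{k=1}^{b_\eta}(1+N/k)^{-1}$, with $N=RKM+1$, is bounded below by $(1+N/b_\eta)^{-b_\eta}$, whereas the inequality goes the other way.

The second theorem of [1], stated there for Gaussian views and a large unspecified multiple of $s_n$, needs no correction.

**Theorem 3.3.** *Under (A), (B) and (F), for any of the GLMs in Section 2.2,*

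$$E_*\,\Pi(|\zeta|>2s_n\mid Y)\longrightarrow0.$$

## 4 Conclusion and Future Work

Consistency in this model follows from one spectral test and the prior probability of fitting a bounded number of nodes. The same test applies to any prior on coefficients of the form (1), whatever its tails. Like the theory in [1], our results concern one predictor and known dispersion parameters, and give no contraction rate. Sharp rates and unknown error variances are natural next questions.

## Appendix A

Theorem 3.1 rests on two lemmas, one for the test and one for the prior mass. We use three textbook facts.

- **Hoeffding's inequality** [12]. If independent variables $X_j$ lie in intervals of lengths $\ell_j$, then $P\{\sum_j(X_j-EX_j)\ge t\}\le\exp(-2t^2/\sum_j\ell_j^2)$ for $t>0$.
- **A net of the sphere** [13, Lemmas 5.2 and 5.4]. There is a set $\mathcal V$ of at most $9^N$ unit vectors in $\mathbb R^N$ such that $\|A\|_{\rm op}\le2\max_{v\in\mathcal V}|v^TAv|$ for every symmetric $N\times N$ matrix $A$.
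- **Wishart identities** [14, Section 3.2]. If $J\sim IW(\nu,I)$ in dimension $d$, then $EJ^{-1}=\nu I$. Also, $\det J^{-1}$ is distributed as a product of independent chi-squared variables with $\nu,\nu-1,\dots,\nu-d+1$ degrees of freedom.

We first record what is needed about a single edge. By (B), (D) and (G), the fixed interval $\mathcal I=[-a_0C_\beta^2-1,\ a_0C_\beta^2+1]$ contains every point within distance $1$ of any $x_i\gamma_e^*$. Put

$$z_m(y)={\rm sgn}(a_m')\tanh y,\qquad g_m(w)=E_w\,z_m(y),$$

where the subscript $w$ refers to $p_m(\cdot\mid w)$. Since $a_m(\mathbb R)$ is an open interval of natural parameters, we may differentiate under the integral to get

$$g_m'(w)=|a_m'(w)|\,{\rm Cov}_w(y,\tanh y).$$

This is continuous in $w$, and it is positive because $\tanh$ is strictly increasing and $y$ is nondegenerate. Taylor's formula for the log-partition function shows that the Kullback–Leibler divergence from $p_m(\cdot\mid w)$ to $p_m(\cdot\mid v)$ is

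$${\rm KL}_m(w,v)=\tfrac12\{a_m(v)-a_m(w)\}^2\,{\rm Var}_{\bar w}(y)$$

for some $\bar w$ between $w$ and $v$. By compactness, there are constants $c_0>0$ and $C_0\ge2$ such that

$$g_m'(w)\ge c_0,\qquad {\rm KL}_m(w,v)\le C_0(v-w)^2\qquad\text{for all }m\text{ and all }v,w\in\mathcal I.\tag{3}$$

**Lemma A.1.** *Assume (A)–(D) and (G), and fix $\epsilon>0$. There are a constant $\kappa>0$ and events $\mathcal E_n$ such that $P_*(\mathcal E_n)\to1$, while $P_\gamma(\mathcal E_n)\le e^{-2\kappa n}$ for every $\gamma$ of the form (1) with $h(\gamma,\gamma^*)\ge\epsilon$.*

*Proof.* Define the residual vector $W$ by

$$W_e=\sum_{i=1}^n{\rm sgn}(x_i)\{z_m(y_{i,e})-g_m(x_i\gamma_e^*)\},\qquad e=(m,k,l).$$

Then $E_*W=0$. Since $|z_m|\le1$, Hoeffding's inequality gives, for every $\gamma$, every $u\neq0$ and every $t>0$,

$$P_\gamma\{\langle u,W-E_\gamma W\rangle\ge t\}\le\exp\{-t^2/(2n\|u\|^2)\}.\tag{4}$$

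For a vector $u$ indexed by edges, let $[u]$ be the symmetric block-diagonal $MK\times MK$ matrix with zero diagonal whose $m$th block has entries $u_{(m,k,l)}$ above the diagonal. Set

$$\tau=\frac{c_0\epsilon^2}{2C_0},\qquad \mathcal E_n=\big\{3\sqrt d\,\|[W]\|_{\rm op}\le\tau n\big\}.$$

*Step 1: the truth passes the test.* For a unit vector $v\in\mathbb R^{MK}$, we have $v^T[W]v=\langle u,W\rangle$, where $u_{(m,k,l)}=2v_{m,k}v_{m,l}$ and $\|u\|^2\le2$. The net and (4) give

$$P_*(\mathcal E_n^c)\le2\cdot9^{MK}\exp\{-\tau^2n/(144d)\}.$$

This tends to zero because $dK=o(n)$.

*Step 2: an alternative produces a drift.* Take $\gamma$ as in the statement. Write $\gamma=\gamma^*+\rho u$ with $\rho>0$ and $\|u\|=1$, and put $r_i=\min(1,\rho|x_i|)$.

The squared Hellinger distance for subject $i$ is at most $2$. It is also at most the Kullback–Leibler divergence, which by (3) is at most $C_0r_i^2$ when $r_i<1$. Thus it is always at most $C_0r_i$, and $n\epsilon^2\le C_0\sum_ir_i$.

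The function $g_m$ increases on all of $\mathbb R$ and has slope at least $c_0$ within distance $1$ of $x_i\gamma^*_e$. Since $|u_e|\le1$, it follows that

$$u_e\,{\rm sgn}(x_i)\{g_m(x_i\gamma_e)-g_m(x_i\gamma_e^*)\}\ge c_0|u_e|\min(1,\rho|x_iu_e|)\ge c_0r_iu_e^2.$$

Summing over $i$ and $e$ yields

$$E_\gamma\langle u,W\rangle\ge c_0\sum_ir_i\ge2\tau n.\tag{5}$$

*Step 3: the test detects the drift.* By (1), (B) and (C), the matrix $[u]$ agrees off the diagonal with a matrix $A$ of rank at most $2d$. Let $D$ be diagonal with independent ${\rm Ber}(1/2)$ entries, and put $Z=DA(I-D)$. Then $Z$ has zero diagonal, rank at most $2d$, and mean $E_DZ=[u]/4$. At most one entry of each symmetric pair survives in $Z$, so $\|Z\|_F\le\|u\|=1$. The singular values of $Z$ therefore sum to at most $\sqrt{2d}$, and

$$\langle u,W\rangle=\tfrac12\langle[u],[W]\rangle=2E_D\langle Z,[W]\rangle\le2\sqrt{2d}\,\|[W]\|_{\rm op}.$$

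Hence $\langle u,W\rangle\le\tau n$ on $\mathcal E_n$. By (5), and (4) applied to $-u$, we get $P_\gamma(\mathcal E_n)\le e^{-\tau^2n/2}$. Take $\kappa=\tau^2/4$. ∎

**Lemma A.2.** *Under (A)–(D) and (H), $-\log\Pi(\|\gamma-\gamma^*\|\le\delta)=o(n)$ for each fixed $\delta>0$.*

*Proof.* Let $B=(B_1,\dots,B_M)$ be the $K\times d$ matrix with rows $\beta_k$, split by view. Define $B^*$ and its rows $\beta_k^*$ likewise, padding with zeros. By (D), $\|B^*\|_F\le\sum_k\|\beta_k^*\|\le C_\beta$.

If all $\lambda_m^{(r)}=1$, the identity $B_mB_m^T-B_m^*B_m^{*T}=(B_m-B_m^*)B_m^T+B_m^*(B_m-B_m^*)^T$ gives

$$\|\gamma-\gamma^*\|\le\|B-B^*\|_F\,(\|B-B^*\|_F+2C_\beta).$$

Fix $t>0$ with $2t(2t+2C_\beta)\le\delta$, and let $S=\{k:\|\beta_k^*\|>t^2/C_\beta\}$. Then $j=|S|\le C_\beta^2/t^2$ is bounded in $n$, and $\sum_{k\notin S}\|\beta_k^*\|^2\le t^2$. The following three events thus imply $\|B-B^*\|_F\le2t$ and $\|\gamma-\gamma^*\|\le\delta$.

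(i) *All $\lambda_m^{(r)}$ equal $1$.* This has probability at least $(2+R^\omega)^{-d}$ and is independent of $B$.

(ii) *The selected set is $\zeta=S$.* By (2), this has probability at least $(K+b_\eta)^{-j-1}$.

(iii) *Each of the $jd$ coordinates of $(\beta_k)_{k\in S}$ is within $t/\sqrt{jd}$ of its true value.* This is vacuous if $j=0$, and otherwise defines a cube of volume $(2t/\sqrt{jd})^{jd}$. Given (ii), Jensen's inequality over $J$ bounds the log prior density on this cube from below by

$$-\frac{jd}2\log(2\pi)+\frac j2E\log\det J^{-1}-\frac\nu2\sum_{k\in S}\|\beta_k\|^2\ \ge\ -C(d+\nu),$$

with $C$ independent of $n$. Here we used $\sum_{k\in S}\|\beta_k\|^2\le(C_\beta+t)^2$ and $E\log\det J^{-1}\ge d\,E\log\chi^2_{\nu_0}$. When $J=I$, the determinant term is zero.

Multiplying the three bounds and using (A) and (H), we obtain

$$-\log\Pi(\|\gamma-\gamma^*\|\le\delta)=O\{d\log(2d)+\log(K+b_\eta)+\nu\}=o(n).\qquad∎$$

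### Proof of Theorem 3.1

Let $L_\gamma=dP_\gamma/dP_*$ and $\bar L=\int L_\gamma\,d\Pi$, so that $E_*\bar L=1$. Take $0<\delta\le1/a_0$ and restrict the integral to $U=\{\|\gamma-\gamma^*\|\le\delta\}$. Jensen's inequality and (3) give

$$-E_*\log\bar L\le-\log\Pi(U)+C_0a_0^2\delta^2n.$$

Since $\delta$ is arbitrary, Lemma A.2 shows that $-E_*\log\bar L\le o(n)$.

Take $\kappa$ and $\mathcal E_n$ from Lemma A.1. Markov's inequality for the nonnegative variable $\bar L-\log\bar L$ gives

$$P_*(\bar L<e^{-\kappa n})\le\frac{1-E_*\log\bar L}{\kappa n}\longrightarrow0.$$

Bayes' formula and Fubini's theorem now yield

$$E_*\Pi(h\ge\epsilon\mid Y)\le P_*(\mathcal E_n^c)+P_*(\bar L<e^{-\kappa n})+e^{\kappa n}\int_{\{h\ge\epsilon\}}P_\gamma(\mathcal E_n)\,d\Pi.$$

The first two terms tend to zero, and the third is at most $e^{-\kappa n}$. ∎

### Proof of Theorem 3.3

Let $S^*$ be the set of the $s=s_n$ truly influential nodes. Factor $L_\gamma=L_\gamma^{\rm in}L_\gamma^{\rm out}$, where the first factor involves the data $Y^{\rm in}$ on edges with both ends in $S^*$. On all other edges $\gamma_e^*=0$, so $L_\gamma^{\rm out}=1$ whenever $\zeta\subseteq S^*$. By independence, $E_*(L_\gamma^{\rm out}\mid Y^{\rm in})=1$ for every $\gamma$.

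Given $\zeta$, the prior law of the coefficients inside $S^*$ depends only on $T=\zeta\cap S^*$. Let $V_T$ be the mean of $L_\gamma^{\rm in}$ under this law; it is a function of $Y^{\rm in}$. With $N=\int_{\{|\zeta\setminus S^*|>s\}}L_\gamma\,d\Pi$, we have

$$\bar L\ge\sum_{T\subseteq S^*}q_{|T|}V_T,\qquad E_*(N\mid Y^{\rm in})=\sum_{T\subseteq S^*}V_T\sum_{s<j\le K-s}\binom{K-s}{j}q_{|T|+j}.$$

For $t\le s<j\le K-s$, equation (2) gives

$$\binom{K-s}{j}\frac{q_{t+j}}{q_t}\le\binom{t+j}{j}\Big(\frac K{b_\eta}\Big)^j\le\Big(\frac{4K}{b_\eta}\Big)^j.$$

Since $|\zeta|>2s$ implies $|\zeta\setminus S^*|>s$, comparing the two sums term by term shows that

$$E_*\Pi(|\zeta|>2s\mid Y)\le E_*(N/\bar L)\le\sum_{j>s}(4K/b_\eta)^j.$$

By (F), $K/b_\eta=o(s/n)$, and by (A), $s\le K=o(n)$. The right side therefore tends to zero. ∎

## Appendix B

### Proof of Proposition 3.2

Let $e_0=(1,1,2)$. For a constant $t\in(0,1]$ to be chosen, take $\beta^*_{1,1}=\beta^*_{1,2}=\sqrt t$ in rank one, with all other latent variables zero. Then $\gamma^*_{e_0}=t$ is the only nonzero coefficient. Assumptions (B)–(D) hold with $C_\beta=2$, so the constant $C_0$ in (3) does not depend on $t$.

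Put $U=\{|\gamma_{e_0}|\ge t/2\}$. The Hellinger distance between $p_1(\cdot\mid w)$ and $p_1(\cdot\mid t)$ is continuous and positive for $|w|\le t/2$, so it has a minimum $\epsilon>0$ there. Passing to a marginal cannot increase Hellinger distance, so $h\ge\epsilon$ outside $U$. It suffices to show that $\Pi(U\mid Y)\to0$ in probability along a subsequence.

The event $U$ requires node $1$ to be selected, so

$$\Pi(U)\le1/(1+b_\eta).\tag{6}$$

It also requires $\|\beta_k\|^2\ge t/2$ for $k=1$ or $k=2$. Under the inverse Wishart prior, a selected $\beta_k$ has the multivariate $t$ density proportional to $(1+\|\beta_k\|^2)^{-(\nu+1)/2}$. Hence $\|\beta_k\|^2$ is distributed as $X/X'$, with independent $X\sim\chi^2_d$ and $X'\sim\chi^2_{\nu-d+1}$. Markov's inequality gives

$$\Pi(U)\le2E\exp(X/4-tX'/8)=2^{1+d/2}(1+t/4)^{-(\nu-d+1)/2}.\tag{7}$$

Since (H) fails, either $\log b_\eta$ or $\nu$ is at least a fixed positive multiple of $n$ along a subsequence, to which we now restrict. As $d=o(n)$, (6) or (7) gives $\Pi(U)\le e^{-2ctn}$ for large $n$, where $c>0$ does not depend on $t$. By Markov's inequality, $\int_UL_\gamma\,d\Pi\le e^{-ctn}$ with probability tending to one.

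For the denominator, $\bar L\ge q_0L_0\ge L_0/(K+1)$, where $L_0$ is the likelihood ratio at $\gamma=0$. The law of large numbers and (3) give

$$n^{-1}\log L_0\longrightarrow-{\rm KL}_1(t,0)\ge-C_0t^2$$

in probability. With probability tending to one, therefore,

$$\Pi(U\mid Y)\le(K+1)\exp\{-n(ct-2C_0t^2)\}.$$

This tends to zero for any fixed $t<\min\{1,c/(2C_0)\}$. ∎
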